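\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\ate}{\tau^{\mathrm{J2R}}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{\textbf{A short proof of efficiency and multiple robustness in
longitudinal studies under control-based imputation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When participants drop out of a longitudinal study, the treatment effect depends
on what is assumed about their later outcomes. Under jump-to-reference, treated
dropouts have the mean outcome of control participants with the same history.
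Liu, Yang, Zhang and Liu obtained the efficient influence function of the average
treatment effect in this scenario and showed that the resulting estimator is
multiply robust. We give a short, self-contained proof of both results for any
number of visits. One summation by parts shows that the estimating function is
unbiased if either its probabilities or its regressions are correct. Taking the
probabilities from one distribution and the regressions from another then gives
the efficient influence function, and a double difference gives the exact
remainder of the estimator. No nuisance function is differentiated, and the
dropout patterns are never treated separately.

\medskip\noindent\textbf{keywords:} Efficient influence function,
jump-to-reference, monotone missingness, semiparametric theory.
\end{abstract}

\section{Introduction}

Dropout hides the final outcome of some participants in most longitudinal trials.
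Control-based imputation \citep{carpenter,white} fills the gap in the active arm
with information from the control arm. \citet{liu} formalize one such scenario
under the name jump-to-reference (J2R), and we keep their name and definition.
Their estimator of the average treatment effect (ATE) uses four sets of nuisance
functions:
\begin{enumerate}
\item[(a)] \emph{propensity scores}, for the treatment given the history;
\item[(b)] \emph{response probabilities}, for attending the next visit;
\item[(c)] \emph{outcome means}, obtained by sequential regression in the control arm;
\item[(d)] \emph{pattern means}, one for each dropout pattern of the active arm.
\end{enumerate}
Their main result is the efficient influence function (EIF) of the ATE for an
arbitrary number of visits (their Theorem 6), together with the expansion and the
multiple robustness of the EIF-based estimator (their Theorem 7 and Corollary 2).

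The original proof decomposes the score by visit and differentiates (b), (c) and
(d) along a submodel, the last two by backward induction. It then converts
products of outcome density ratios into propensity odds and sums over the dropout
patterns. This takes their Lemmas S2--S8, and the remainder of the estimator needs
a second long calculation. We know of no other proof for this estimand. General
formulas exist for nested regressions \citep{cnss,balkus} and for data fusion
\citep{li}. They move the differentiation into a general theorem, and one would
still have to compute the weights for each pattern, add them up and analyze the
remainder. \citet{nordland} obtain influence functions under reference-based
imputation for a different target, defined by an imputation model with a
finite-dimensional parameter.

We derive the EIF and the remainder from one elementary lemma. The pattern means
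are merged into a single function of the baseline covariates, so that the
nuisance functions fall into two blocks, probabilities $p$ and regressions $q$.
The lemma says that the estimating function $N(p,q)$ has the ATE as its mean
whenever one block is correct. Hence, for two distributions $\PP$ and $\PP'$,
\begin{equation}\label{eq:swap}
\tau(\PP')-\tau(\PP)=\int N(p',q)\,d(\PP'-\PP),
\end{equation}
where $\tau(\cdot)$ is the ATE, $p'$ belongs to $\PP'$ and $q$ belongs to $\PP$.
Letting $\PP'$ approach $\PP$ gives the EIF. This step uses only the continuity of
the conditional probabilities of binary variables.

The ingredients have well-known relatives. Summation by parts links the two usual
forms of the doubly robust estimator under missingness at random
\citep{rrz,bang}, and telescoping sums give the remainder for the longitudinal
g-formula \citep{luedtke,diaz}. Our remainder is a multi-visit form of the mixed
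bias property of \citet{rsr}. The principle that robustness of an estimating
function identifies an influence function is also known; see \citet{kbw} and
\citet{chen}. Our contribution is the two-block form of the J2R problem, with
weights obeying a one-step recursion, and the proof through \eqref{eq:swap} that
this form permits. The EIF and the estimator are due to \citet{liu}.

Three points in the original statements need care. We take control-arm
ignorability and the Donsker condition in the forms that the original proofs use,
and we correct one index in the printed remainder. Appendix \ref{app:read} shows
by example that the literal version fails in each case.

Section \ref{sec:one} illustrates the argument with one visit. Section
\ref{sec:long} states the general results, and Section \ref{sec:conc} concludes.
Appendices \ref{app:id}--\ref{app:mr} contain the complete proofs. Appendix
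\ref{app:conn} compares our statements with the original ones and is not used in
the proofs.

\section{Cross-sectional studies}\label{sec:one}

Suppose there are covariates $X$, a binary treatment $A$, and one outcome $Y_1$,
observed when $R_1=1$. Write $e=\PP(A=1\mid X)$, $\pi^a=\PP(R_1=1\mid X,A=a)$ and
$\mu^a=\E(Y_1\mid X,R_1=1,A=a)$. Under J2R the ATE is $\E(m)$, where
$m=\pi^1(\mu^1-\mu^0)$, and the estimating function is
\[
N=W(Y_1-\mu^0)+\Big(1-\frac Ae\Big)m,\qquad
W=R_1\Big(\frac Ae-\frac{1-A}{1-e}\,\frac{\pi^1}{\pi^0}\Big).
\]
Regard $m$ as a nuisance function in its own right. If $(\mu^0,m)$ is correct,
then $\E(N\mid X)=m$ whichever probabilities are inserted. If $(e,\pi^0,\pi^1)$ is
correct, then $W$ and $1-A/e$ have mean zero given $X$, so the choice of
$(\mu^0,m)$ does not affect $\E(N)$. With several visits, $Y_1-\mu^0$ is replaced
by the increments of the outcome mean, and $W$ by a sequence of weights whose
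increments have conditional mean zero.

\section{Longitudinal data with monotone missingness}\label{sec:long}

Let $Y_1,\dots,Y_t$ be the outcomes and $H_s=(X,Y_1,\dots,Y_s)$ the history, with
$H_0=X$. The response indicators satisfy
$1=R_0\ge R_1\ge\dots\ge R_t\ge R_{t+1}=0$, and $D=\sum_{s=0}^tR_s$ is the dropout
time. We observe $n$ independent copies of
$V=(X,A,R_1,R_1Y_1,\dots,R_t,R_tY_t)\sim\PP$, with empirical average $\PP_n$. A
nuisance function $f$ of $H_s$ is evaluated only on $\{R_s=1\}$, and its
integrability and its norm $\|f\|=\{\E(R_sf^2)\}^{1/2}$ refer to this event.

Let $D(a)$ be the potential dropout time under treatment $a$, with indicators
$R_s(a)$, and let $Y_s(a,d)$ be the potential outcome under treatment $a$ and
dropout at $d$. Put $Y_s(a)=Y_s\{a,D(a)\}$, with histories $H_s(a)$. The ATE is
$\ate=\E\{Y_t(1)\}-\E\{Y_t(0)\}$, both means being finite.

\begin{assumption}[Treatment ignorability]\label{a1}
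$A\indep\{D(a),Y_s(a,d):\text{all }s,d\}\mid X$ for $a=0,1$.
\end{assumption}
\begin{assumption}[Causal consistency]\label{a2}
$D=D(A)$ and $Y_s=Y_s(A)$ for $1\le s\le t$.
\end{assumption}
\begin{assumption}[Ignorable dropout under control]\label{a3}
For $1\le s\le t$, $R_s(0)\indep Y_t(0)$ given $H_{s-1}(0)$ and $R_{s-1}(0)=1$.
\end{assumption}
\begin{assumption}[J2R]\label{a4}
For $1\le d\le t$,
\[
\E\{Y_t(1,d)\mid H_{d-1}(1)=h,\,D(1)=d\}
=\E\{Y_t(0)\mid H_{d-1}(0)=h,\,R_{d-1}(0)=1\}.
\]
\end{assumption}

\subsection{Identification under J2R}

Set $\mu_t=Y_t$ and, for $1\le s\le t$, define the functions (a)--(d) by
\begin{align*}
e_{s-1}&=\PP(A=1\mid H_{s-1},R_{s-1}=1),&
\pi_s^a&=\PP(R_s=1\mid H_{s-1},R_{s-1}=1,A=a),\\
\mu_{s-1}&=\E(\mu_s\mid H_{s-1},R_s=1,A=0),&
g_{s+1}&=\E\{(R_s-R_{s+1})\mu_s\mid X,R_1=1,A=1\}.
\end{align*}
In the notation of \citet{liu} these are $e(H_{s-1})$, $\pi_s(a,H_{s-1})$,
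$\mu_t^0(H_{s-1})$ and $g^1_{s+1}(H_0)$. Their recursion for the last one computes
our expectation one visit at a time.

Let $\M$ be the set of distributions of $V$ for which $\E|R_tY_t|<\infty$ and all
$e_{s-1},\pi_s^a$ lie in $(\varepsilon,1-\varepsilon)$ for some $\varepsilon>0$.
Write $\Delta\mu_s=\mu_s-\mu_{s-1}$. The imputed final outcome is $\mu_{D-1}$, and
\begin{equation}\label{eq:tel}
\mu_{D-1}-\mu_0=\sum_{s=1}^tR_s\Delta\mu_s
=\sum_{s=1}^t(R_s-R_{s+1})\mu_s-R_1\mu_0 .
\end{equation}
The pattern means will enter only through the conditional mean of \eqref{eq:tel},
\begin{equation}\label{eq:m}
m=\E\Big(\sum_{s=1}^tR_s\Delta\mu_s\Bigm|X,A=1\Big)
=\pi_1^1\Big(\sum_{s=1}^tg_{s+1}-\mu_0\Big).
\end{equation}
Define $\tau=\tau(\PP)=\E(m)$.

\begin{theorem}\label{thm:id}
If Assumptions \ref{a1}--\ref{a4} hold and $\PP\in\M$, then $\ate=\tau(\PP)$.
Every distribution in $\M$ is compatible with these assumptions.
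\end{theorem}

The statistical problem is therefore to estimate $\tau(\PP)$ in the model $\M$.

\subsection{An estimating function with two blocks}

Let $\delta_s=(e_s/e_0)/\{(1-e_s)/(1-e_0)\}$, and define weights by
\begin{equation}\label{eq:w}
W_s=R_s\Big(\frac A{e_0}+\frac{1-A}{1-e_0}\,w_s\Big),\qquad
w_0=-1,\qquad \pi_s^0w_s=w_{s-1}+(1-\pi_s^1)\delta_{s-1}.
\end{equation}
The recursion has a simple meaning. At each visit and each history, the weight
that the active arm loses through dropout is handed, on average, to the control
participants who remain. Collect the probabilities in
$p=(e_{s-1},\pi_s^0,\pi_s^1)_{1\le s\le t}$ and the regressions in
$q=(\mu_0,\dots,\mu_{t-1},m)$, and put
\[
N(p,q)=\sum_{s=1}^tW_s\,\Delta\mu_s+\Big(1-\frac A{e_0}\Big)m .
\]
We also evaluate $N$ at \emph{working values} $\tilde p$ and $\tilde q$. These are
arbitrary functions of the same arguments, with $\tilde p$ bounded away from $0$
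and $1$, $\tilde q$ integrable, and $\tilde\mu_t=Y_t$. The weights are computed
from $\tilde p$ by \eqref{eq:w}, whereas $\tilde m$ need not satisfy \eqref{eq:m}.

\begin{lemma}\label{lem}
If $p$ and $q$ are the true values under $\PP\in\M$, then for all working values
\[
\E\{N(\tilde p,q)\}=\tau(\PP)=\E\{N(p,\tilde q)\}.
\]
\end{lemma}

For example, $\tilde q=0$ gives $\tau=\E(W_tY_t)$, which is the weighting formula
in Theorem 5(c) of \citet{liu}.

\subsection{EIF and the EIF-based estimator}

The EIF is the element $\varphi$ of the closed linear span of the scores in
$L_2(\PP)$ such that $d\tau(\PP_\theta)/d\theta|_{\theta=0}=\E(\varphi S)$ along
submodels with score $S$. As usual in a nonparametric model, we use the submodels
$d\PP_\theta=(1+\theta S)\,d\PP$ with $S$ bounded and of mean zero
\citep[Section 25.3]{vdv}. Appendix \ref{app:qmd} covers other regular submodels.
Write $\bar\pi_s^a=\pi_1^a\cdots\pi_s^a$, with $\bar\pi_0^a=1$.

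\begin{theorem}\label{thm:eif}
Let Assumptions \ref{a1}--\ref{a4} hold and $\PP\in\M$. The EIF of $\ate$ is
$\varphi=N(p,q)-\tau$, provided that this function has finite variance.
Explicitly,
\begin{align}
\varphi={}&\frac A{e_0}\Big\{R_tY_t+\sum_{s=1}^tR_{s-1}(1-R_s)\mu_{s-1}\Big\}
-\mu_0-\tau\notag\\
&+\Big(1-\frac A{e_0}\Big)\Big\{\pi_1^1\sum_{s=1}^tg_{s+1}+(1-\pi_1^1)\mu_0\Big\}
\label{eq:eif}\\
&+\frac{1-A}{1-e_0}\sum_{s=1}^t
\Big\{\sum_{k=1}^s\bar\pi_{k-1}^0(1-\pi_k^1)\delta_{k-1}-1\Big\}
\frac{R_s}{\bar\pi_s^0}\,\Delta\mu_s .\notag
\end{align}
\end{theorem}

This is Theorem 6 of \citet{liu}. Finite variance, which is implicit there, is
necessary for an EIF to exist and holds if $\E(R_tY_t^2)<\infty$. Given estimates
of (a)--(d), put $\hat m=\hat\pi_1^1(\sum_{s}\hat g_{s+1}-\hat\mu_0)$. Their
estimator is then $\hat\tau_{\mathrm{mr}}=\PP_nN(\hat p,\hat q)$.

\subsection{Multiple robustness}

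Let $\hat\varphi$ be the estimated EIF, that is, $N(\hat p,\hat q)$ minus a
centering constant, which may be random. Expectations and norms treat estimated
functions as fixed.

\begin{theorem}\label{thm:mr}
Under the conditions of Theorem \ref{thm:eif}, let $\hat p$ take values in
$(\varepsilon,1-\varepsilon)$ and let $\hat q$ be integrable. Suppose that
$\hat\varphi$ lies in a fixed $\PP$-Donsker class and
$\|\hat\varphi-\varphi\|=o_\PP(1)$. Then
$\hat\tau_{\mathrm{mr}}=\ate+\PP_n\varphi+\Rem+o_\PP(n^{-1/2})$, where
\begin{equation}\label{eq:rem}
\Rem=\E\Big\{\sum_{s=1}^t(\hat W_s-W_s)(\Delta\hat\mu_s-\Delta\mu_s)
+\Big(1-\frac{e_0}{\hat e_0}\Big)(\hat m-m)\Big\}.
\end{equation}
If $\Rem=o_\PP(n^{-1/2})$, then $n^{1/2}(\hat\tau_{\mathrm{mr}}-\ate)$ is
asymptotically normal with mean zero and variance $\E(\varphi^2)$, the
semiparametric efficiency bound.
\end{theorem}

Appendix \ref{app:nested} checks that \eqref{eq:rem} equals the nested expression
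in Theorem 7 of \citet{liu}, after the correction of one index. Since
\eqref{eq:rem} is already a sum of products of errors, their Corollary 2 follows
from the Cauchy--Schwarz inequality.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm:mr}, suppose that $|\mu_0|$ and all
$|\hat g_{s+1}|$ are bounded by a constant $M$. Let the $L_2$ errors of the
estimates of (a), (b), (c) and (d) be $o_\PP(n^{-c_e})$, $o_\PP(n^{-c_\pi})$,
$o_\PP(n^{-c_\mu})$ and $o_\PP(n^{-c_g})$. Then $\Rem=o_\PP(n^{-c})$ and
$\hat\tau_{\mathrm{mr}}-\ate=O_\PP(n^{-1/2}+n^{-c})$, where
\[
c=\min(c_e+c_\mu,\;c_e+c_\pi,\;c_\mu+c_\pi,\;c_e+c_g).
\]
\end{corollary}

In particular, the estimator is efficient if every error is $o_\PP(n^{-1/4})$.

\section{Conclusion}\label{sec:conc}

Two conditional mean identities carry the theory under J2R. The increments of the
outcome mean have mean zero within the control arm, and the increments of the
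weights have mean zero when the two arms are pooled. Summation by parts passes from
one set of increments to the other, which proves Lemma \ref{lem}. The rest of the
argument makes little use of J2R, so it may also serve for other control-based
scenarios. The estimator itself is unchanged, and we refer to \citet{liu} for
simulations and an application.

\appendix

\section{Proof of the identification formula}\label{app:id}

For $j=1,2$, positivity and Jensen's inequality give
\begin{equation}\label{eq:mom}
\varepsilon^2\,\E(R_{s-1}|\mu_{s-1}|^j)\le\E\{(1-A)R_s|\mu_{s-1}|^j\}
\le\E(R_s|\mu_s|^j).
\end{equation}
Thus the $\mu_s$, and hence $m$ and $N(p,q)$, are integrable on $\M$. They are
square integrable if $R_tY_t$ is.

\begin{proof}[Proof of Theorem \ref{thm:id}]
By Assumptions \ref{a1} and \ref{a2}, the law of $\{D(a),H_t(a)\}$ given $X$ is
that of $(D,H_t)$ given $X$ and $A=a$. We may therefore read Assumptions \ref{a3}
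and \ref{a4} within the arms. Let $\nu_s=\E(Y_t\mid H_s,R_s=1,A=0)$. Then
$\nu_t=Y_t$, and Assumption \ref{a3} gives
$\nu_{s-1}=\E(\nu_s\mid H_{s-1},R_s=1,A=0)$, so $\nu_s=\mu_s$ for all $s$.
Assumption \ref{a4} now says that $\E(Y_t\mid H_{d-1},D=d,A=1)=\mu_{d-1}$, which
is also true for $d=t+1$. By \eqref{eq:tel},
\[
\E\{Y_t(1)-Y_t(0)\mid X\}=\E(\mu_{D-1}-\mu_0\mid X,A=1)=m .
\]

Conversely, let $\PP\in\M$ and draw $(X,A)$ from $\PP$. For each $a$,
independently of $A$ given $X$, draw $D(a)$ and the outcomes before $D(a)$ from
$\PP(\cdot\mid X,A=a)$. Draw each later $Y_s(a)$ from the control kernel, the law
of $Y_s$ given $(H_{s-1},R_s=1,A=0)$, evaluated at $H_{s-1}(a)$. Put
$Y_s(a,d)=Y_s(a)$, and define the data by Assumption \ref{a2}. Then $V\sim\PP$ and
Assumption \ref{a1} holds. Control outcomes follow the control kernels regardless
of dropout, which gives Assumption \ref{a3}. Treated outcomes follow them from
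dropout onward, which gives Assumption \ref{a4}. The means are finite by
\eqref{eq:mom} applied to the outcome $|Y_t|$.
\end{proof}

\section{Proof of the EIF}\label{app:eif}

\begin{proof}[Proof of Lemma \ref{lem}]
For $s\ge1$, the working weight $\tilde w_s$ is a bounded function of $H_{s-1}$,
and $\E(\Delta\mu_s\mid H_{s-1},R_s=1,A=0)=0$. So the terms of $N(\tilde p,q)$
with the factor $1-A$ have mean zero. By \eqref{eq:m}, the other terms have mean
\[
\E\Big\{\frac{e_0}{\tilde e_0}\,m+\Big(1-\frac{e_0}{\tilde e_0}\Big)m\Big\}=\tau .
\]
This proves the first equality, and in particular $\E\{N(p,q)\}=\tau$.

For the second, let $u_s=\tilde\mu_s-\mu_s$. Since $u_t=0$, summation by parts
gives
\[
N(p,\tilde q)-N(p,q)=\Big(1-\frac A{e_0}\Big)(\tilde m-m)-W_0u_0
-\sum_{s=1}^t(W_s-W_{s-1})u_{s-1}.
\]
Both $1-A/e_0$ and $W_0$ have mean zero given $X$. The increment $W_s-W_{s-1}$
vanishes when $R_{s-1}=0$, and by \eqref{eq:w},
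\[
\E(W_s-W_{s-1}\mid H_{s-1},R_{s-1}=1)
=\frac{e_{s-1}}{e_0}(\pi_s^1-1)+\frac{1-e_{s-1}}{1-e_0}(\pi_s^0w_s-w_{s-1})=0 .
\]
As $u_{s-1}$ is a function of $H_{s-1}$, every term of the difference has mean
zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eif}]
Let $d\PP_\theta=(1+\theta S)\,d\PP$ with $S$ bounded and of mean zero. For any
event $B$ and $\sigma$-field $\mathcal G$,
\[
\PP_\theta(B\mid\mathcal G)
=\frac{\E\{1_B(1+\theta S)\mid\mathcal G\}}{\E(1+\theta S\mid\mathcal G)} .
\]
Hence the probabilities $p_\theta$ of $\PP_\theta$ converge uniformly to $p$, and
$\PP_\theta\in\M$ for small $\theta$. The function $N(p_\theta,q)$ has the correct
probabilities under $\PP_\theta$ and the correct regressions under $\PP$. By Lemma
\ref{lem}, its mean is $\tau(\PP_\theta)$ under the first law and $\tau(\PP)$
under the second, which is \eqref{eq:swap}. By dominated convergence,
\[
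\frac{\tau(\PP_\theta)-\tau(\PP)}{\theta}=\E\{N(p_\theta,q)S\}
\longrightarrow\E\{N(p,q)S\}=\E(\varphi S).
\]
These equations determine $\varphi$ among integrable functions of mean zero, and
the scores $S$ are dense in the mean-zero subspace of $L_2(\PP)$. So an EIF exists
exactly when $\varphi\in L_2(\PP)$, and it then equals $\varphi$.

To obtain \eqref{eq:eif}, multiply the recursion in \eqref{eq:w} by
$\bar\pi_{s-1}^0$ and sum. This gives
$\bar\pi_s^0w_s=\sum_{k=1}^s\bar\pi_{k-1}^0(1-\pi_k^1)\delta_{k-1}-1$, and hence
the last line of \eqref{eq:eif}. The braces in the first two lines equal
$\mu_{D-1}$ and $m+\mu_0$. By \eqref{eq:tel}, those lines add up to
$(A/e_0)\sum_sR_s\Delta\mu_s+(1-A/e_0)m-\tau$.
\end{proof}

\section{Proof of the multiple robustness}\label{app:mr}

We use one standard fact \citep[Lemma 19.24]{vdv}. If random functions $\hat f$
lie in a $\PP$-Donsker class and $\|\hat f-f\|=o_\PP(1)$ for some
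$f\in L_2(\PP)$, then $(\PP_n-\PP)(\hat f-f)=o_\PP(n^{-1/2})$.

\begin{proof}[Proof of Theorem \ref{thm:mr}]
Because $\PP_n-\PP$ annihilates constants,
\[
\hat\tau_{\mathrm{mr}}-\tau=\PP_n\varphi+(\PP_n-\PP)(\hat\varphi-\varphi)
+\big[\E\{N(\hat p,\hat q)\}-\tau\big].
\]
The second term is $o_\PP(n^{-1/2})$. By Lemma \ref{lem}, the third is the mean of
\begin{multline*}
N(\hat p,\hat q)-N(\hat p,q)-N(p,\hat q)+N(p,q)\\
=\sum_{s=1}^t(\hat W_s-W_s)(\Delta\hat\mu_s-\Delta\mu_s)
+\Big(\frac A{e_0}-\frac A{\hat e_0}\Big)(\hat m-m),
\end{multline*}
which is \eqref{eq:rem}. The central limit theorem gives the last claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $r_e,r_\pi,r_\mu,r_g$ be the largest $L_2$ errors in (a)--(d), and let $C$
denote constants depending only on $t,\varepsilon,M$. The weight $W_s$ is $R_s$
times a function of $A$ and the probabilities that is Lipschitz while the latter
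stay in $[\varepsilon,1-\varepsilon]$. So $\|\hat W_s-W_s\|\le C(r_e+r_\pi)$. Also
\[
\hat m-m=(\hat\pi_1^1-\pi_1^1)\Big(\sum_s\hat g_{s+1}-\mu_0\Big)
+\pi_1^1\sum_s(\hat g_{s+1}-g_{s+1})-\hat\pi_1^1(\hat\mu_0-\mu_0),
\]
so $\|\hat m-m\|\le C(r_\pi+r_g+r_\mu)$. The Cauchy--Schwarz inequality in
\eqref{eq:rem} yields
\[
|\Rem|\le C\{(r_e+r_\pi)r_\mu+r_e(r_\pi+r_g+r_\mu)\}=o_\PP(n^{-c}),
\]
and Theorem \ref{thm:mr} gives the rate of $\hat\tau_{\mathrm{mr}}$.
\end{proof}

\section{Connections to the original statements}\label{app:conn}

\subsection{The nested form of the remainder}\label{app:nested}

Let $K_s^af=\E(f\mid H_{s-1},R_s=1,A=a)$, and let $K^a_{i:j}=K_i^a\cdots K_j^a$,
the identity if $j<i$. Put $\rho=(1-e_0)/(1-\hat e_0)$ and
$\lambda_{s,l}=\prod_{k=s+1}^l\pi_k^0/\hat\pi_k^0$. Let $\check g_{s+1}$ be
$g_{s+1}$ with $\hat\mu_s$ in place of $\mu_s$, so that
$\check g_{t+1}=g_{t+1}$. The remainder in Theorem 7 of \citet{liu} is
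$\E(T_1+T_2+T_3+T_4)$, where
\begin{align*}
T_1&=\Big(\frac{e_0}{\hat e_0}-1\Big)\sum_{s=1}^t
(\pi_1^1\check g_{s+1}-\hat\pi_1^1\hat g_{s+1}),\\
T_2&=\sum_{1\le s<l\le t}K^1_{1:s}K^0_{s+1:l}\Big[\bar\pi_s^1
\Big\{\rho(1-\hat\pi_{s+1}^1)\frac{\hat\delta_s}{\delta_s}\lambda_{s,l}
-(1-\pi_{s+1}^1)\Big\}\Delta\hat\mu_l\Big],\\
T_3&=(\hat\pi_1^1-\pi_1^1)\Big(\frac{e_0}{\hat e_0}\hat\mu_0-\mu_0\Big),\qquad
T_4=\hat\pi_1^1\sum_{l=1}^tK^0_{1:l}\{(1-\rho\lambda_{0,l})\Delta\hat\mu_l\},
\end{align*}
except that $\hat\delta_{s-1}/\delta_{s-1}$ is printed there in place of
$\hat\delta_s/\delta_s$. To see that this equals \eqref{eq:rem}, write
\begin{equation}\label{eq:wl}
w_l=-\frac{\pi_1^1}{\bar\pi_l^0}
+\sum_{s=1}^{l-1}\frac{(1-\pi_{s+1}^1)\delta_s}{\pi_{s+1}^0\cdots\pi_l^0}.
\end{equation}
For $0\le s<l$ and $f=f(H_l)$, iterated expectations and the definition of
$\delta_s$ give
\begin{equation}\label{eq:it}
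\E\Big\{\frac{(1-A)R_l\,\delta_sf}{(1-e_0)\pi_{s+1}^0\cdots\pi_l^0}\Big\}
=\E\Big(\frac{AR_s}{e_0}K^0_{s+1:l}f\Big)
=\E\{K^1_{1:s}K^0_{s+1:l}(\bar\pi_s^1f)\}.
\end{equation}
By Lemma \ref{lem}, $\Rem=\E\{N(\hat p,\hat q)-N(p,\hat q)\}$. By \eqref{eq:tel}
for $\hat\mu$, the terms with the factor $A$ contribute the mean of
$T_1+(e_0/\hat e_0-1)(\hat\pi_1^1-\pi_1^1)\hat\mu_0$. By \eqref{eq:it}, the sum in
\eqref{eq:wl} contributes the mean of $T_2$. The first term of \eqref{eq:wl}
contributes the mean of $T_4+(\pi_1^1-\hat\pi_1^1)(\mu_0-\hat\mu_0)$, because
$\sum_lK^0_{1:l}\Delta\hat\mu_l$ telescopes to $\mu_0-\hat\mu_0$. The two extra
products add up to $T_3$.

\subsection{Three points in the original statements}\label{app:read}

\paragraph{The index.} Take $t=2$, and let all estimates be exact except $\hat e_1$
and $\hat\mu_1$, chosen so that $\hat\delta_1/\delta_1=1+n^{-1/8}$ and
$\hat\mu_1=\mu_1-n^{-1/8}$. The printed remainder is zero, since
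$\hat\delta_0=\delta_0=1$. The true remainder is
$n^{-1/4}\E\{AR_1(1-\pi_2^1)/e_0\}$, which is not $o(n^{-1/2})$.

\paragraph{Control-arm ignorability.} Assumption 7 of \citet{liu} is written for
each $Y_{s'}(0,d)$ separately. Their Lemma S1 uses it as missingness at random in
the control arm, which is our Assumption \ref{a3}. Separate independence alone
does not identify the ATE. For example, let $t=1$, and let $A,R_1(0),R_1(1)$ be
independent fair coins. Give completers the outcome $0$, control dropouts the
outcome $2b$, and treated dropouts the outcome $b$. Each $Y_1(0,d)$ is constant,
and Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold. Yet $\ate=-b/2$, while $\PP$
does not depend on $b$.

\paragraph{The Donsker condition.} \citet{liu} place the individual nuisance
functions in Donsker classes. Their proof uses this only to assert that the
estimating function lies in one, which is our condition. The assertion is valid
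when $Y_t$ and the classes are uniformly bounded, since a Lipschitz function of
finitely many uniformly bounded Donsker classes is Donsker
\citep[Theorem 2.10.6]{vdvw}. Without boundedness, the expansion itself can fail.

The following example rests on the Borisov--Durst criterion \citep[see][]{dudley}.
Let $t=1$ and $\PP(X=k)\propto k^{-4}$ for $k\ge1$. Let $A$ and $R_1$ be fair
coins and $\xi$ a fair sign, independent of each other and of $X$, and put
$Y_1=X\xi$. Then $\E(Y_1^2)<\infty$ and all regressions vanish. The functions of
$X$ with values in $[0,1]$ form a Donsker class, because the expected supremum of
their empirical process on $\{X>J\}$ is at most
$\sum_{k>J}\PP(X=k)^{1/2}\to0$. Let all estimates be exact except
\[
\hat\pi_1^1(k)=\frac12-\frac{\operatorname{sign}(Z_k)}{4+U},\qquad
Z_k=n^{1/2}\PP_n\{(1-A)R_1Y_1\,1(X=k)\},\qquad U=\sum_k|Z_k| .
\]
Any finitely many $Z_k$ converge jointly to independent centered normal variables
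with standard deviations proportional to $1/k$, so $U\to\infty$ in probability.
Hence $\|N(\hat p,\hat q)-N(p,q)\|=o_\PP(1)$, and $\Rem=0$ because $\hat q=q$.
Nevertheless $n^{1/2}(\hat\tau_{\mathrm{mr}}-\tau-\PP_n\varphi)=4U/(4+U)\to4$.

\subsection{Other regular submodels}\label{app:qmd}

Let $\{\PP_\theta\}\subset\M$ have densities $f_\theta$ with respect to a
probability measure, and be differentiable in quadratic mean at $\PP_0=\PP$ with
score $S$. Suppose that one $\varepsilon$ serves for all $\theta$, and that
$|m|+\sum_sR_s|\Delta\mu_s|$, for a fixed version of $q$, has bounded second
moments under $\PP_\theta$. By \eqref{eq:swap},
\[
\frac{\tau(\PP_\theta)-\tau(\PP)}\theta
=\int\frac{\sqrt{f_\theta}-\sqrt{f_0}}{\theta}\cdot
N(p_\theta,q)\big(\sqrt{f_\theta}+\sqrt{f_0}\big).
\]
The first factor converges in $L_2$ to $S\sqrt{f_0}/2$. Convergence in total
variation gives $p_\theta\to p$ in $\PP$-probability, so the second factor
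converges in measure to $2N(p,q)\sqrt{f_0}$. It is bounded in $L_2$, so it also
converges weakly. The derivative is again $\E(\varphi S)$.

\end{document}
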